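# On Stable Reward Inference Without Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that infers rewards from demonstrations must assume a model of the demonstrator, and that model will be somewhat wrong. Hong, Bhatia and Dragan bounded the squared reward error by $2/c$ times the KL error of the model, provided that the human and the model are both $c$-strongly log-concave in the reward parameter. They conjectured that weaker assumptions suffice. *How much concavity does stability need, and how much data?*

We first show that on a finite dataset, maximum likelihood can fail arbitrarily badly even when the model is exact and strongly log-concave. We then show that another estimator is stable without log-concavity. If the likelihood of each action is a maximum of $k$ quasi-concave functions of a $d$-dimensional parameter, then $n$ demonstrations from an arbitrary human give reward error
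$$O\big(\kappa^{-1}[\varepsilon_{\rm H}+d\log(ekn/d)/n]\big).$$
Here $\varepsilon_{\rm H}$ is the squared Hellinger error of the model, and $\kappa$ measures how well behavior separates rewards. Separation is necessary, and the sampling term is optimal, including its logarithm. For strongly log-concave models we also give a finite-sample bound whose KL coefficient approaches the optimal value $2/c$.

## 1 Introduction

Reward learning treats what people do as evidence of what they want. Reading that evidence requires a model of how rewards turn into actions. Since people misjudge dynamics, discount the future and lose attention, any guarantee worth having must tolerate error in this model.

Hong, Bhatia and Dragan (2023) gave such a guarantee. Their main theorem assumes that the true and the modeled policy are $c$-strongly log-concave in the reward parameter at every state and action. It concludes that the maximum likelihood estimate (MLE) $\tilde\theta$ satisfies
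$$\mathbb E\|\tilde\theta-\theta^*\|^2\le \frac2c\,\varepsilon_{\rm KL},\tag{1}$$
where $\varepsilon_{\rm KL}$ is the average KL divergence between human and model at the true reward $\theta^*$.

Two features limit this result. First, log-concavity fails in simple navigation tasks, as they point out, because an action can be attractive for two separate ranges of rewards. Second, they assume that $\theta^*$ exactly maximizes the likelihood of the data under the true policy, which in effect requires infinite data. *Is reward inference still stable when both assumptions are removed?*

For the MLE the answer is no (Theorem 1). Our main result, Theorem 2, shows that for a suitable estimator it is yes. It assumes nothing about the human, and it allows the model's likelihood to have several peaks. It replaces KL divergence by the smaller squared Hellinger distance, and it applies to any distance between rewards, including distances that ignore unidentifiable directions.

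Theorem 3 returns to strongly log-concave models and recovers (1) from finite data, with a coefficient arbitrarily close to $2/c$. Theorem 5 gives matching lower bounds for both results.

## 2 Related Work

Skalse and Abate (2023, 2024) characterize which misspecifications standard behavioral models tolerate when the policy is observed exactly. They find great sensitivity in the worst case. In our bounds, such sensitivity appears as a small or zero value of $\kappa$.

The closest finite-sample work on reward recovery is by Schlaginhaufen and Kamgarpour (2026). They prove $O(1/n)$ rates under misspecification for soft-optimal policies with linear rewards. They assume bounded features and parameters, a nonsingular Hessian, and a sample size that is large relative to these quantities. Their bound for the MLE depends on a covering number and a worst-case likelihood ratio. Our Hellinger bound depends on none of these. On the other hand, their results cover soft-optimal policies under stochastic dynamics, for which we do not verify our assumption.

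In statistics, $\rho$-estimators are robust to Hellinger misspecification (Baraud, Birgé and Sart, 2017; Baraud and Birgé, 2018). They have been applied to regression (Baraud and Chen, 2020) and imitation learning (Rohatgi et al., 2025). Explicit rates in these works come from cardinality, entropy or VC dimension. Compton et al. (2026) obtain optimal Hellinger rates for mixtures of arbitrary known densities, which are affine in the parameter. Our models need no concavity, and they can have infinite VC dimension with two parameters (Appendix A). We know of no earlier bound for this class in terms of $d$, $k$ and $n$ alone.

Our proofs borrow several ideas:

- The bounded test function and the preliminary fit are those of $\rho$-estimation.
- Counting the $d$ constraints that determine a convex program comes from sample compression and scenario optimization (Littlestone and Warmuth, 1986; Calafiore and Campi, 2006).
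- Refitting with the query point included appears in Mourtada and Gaïffas (2022), among others.
- Comparing candidates on blocks of data comes from median-of-means methods (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020).

Failures of the MLE are classical (Le Cam, 1990). The point of our example is that every log-likelihood in it is a strongly concave quadratic.

## 3 Problem Setup

**Reward parameters.** The reward of a Markov decision process (MDP) is indexed by $\theta$ in a closed convex set $\Theta\subseteq\mathbb R^d$, possibly unbounded. The true parameter $\theta^*\in\Theta$ is fixed, and $\|\cdot\|$ is the Euclidean norm.

**Human and model.** The human follows an arbitrary policy $\pi^*=\pi^*(\cdot\mid\cdot\,;\theta^*)$. We observe $n$ independent pairs $z_t=(s_t,a_t)$, with $s_t\sim w^*$ and $a_t\sim\pi^*(\cdot\mid s_t)$. The state distribution $w^*$ is arbitrary and unknown. For example, it may be the human's discounted occupancy.

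The learner knows a model $\tilde\pi_\theta=\tilde\pi(\cdot\mid\cdot\,;\theta)$. In each state, all policies have densities with respect to a common measure. We write $p^*(z)=\pi^*(a\mid s)$ and $p_\theta(z)=\tilde\pi(a\mid s;\theta)$, and we take $p_\theta(z)$ to be positive and continuous in $\theta$. Estimators may be randomized.

**Human model error.** Define
$$h^2(\pi,\pi')=\tfrac12\,\mathbb E_{s\sim w^*}\int\Big(\sqrt{\pi(a\mid s)}-\sqrt{\pi'(a\mid s)}\Big)^2da\ \in[0,1].$$
We use two measures of error:
$$\varepsilon_{\rm KL}=\mathbb E_{s\sim w^*}D_{\rm KL}\big(\pi^*(\cdot\mid s)\,\|\,\tilde\pi_{\theta^*}(\cdot\mid s)\big),\qquad \varepsilon_{\rm H}=h^2(\pi^*,\tilde\pi_{\theta^*}).$$
The first is the weighted policy divergence in (1). We always have $\varepsilon_{\rm H}\le\varepsilon_{\rm KL}/2$. A human who leaves the model with probability $\delta$ has $\varepsilon_{\rm H}\le\delta$, while $\varepsilon_{\rm KL}$ may be infinite.

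**Reward error.** Let $\operatorname{dist}$ be any measurable pseudometric on $\Theta$. It may be Euclidean distance, or a distance between equivalence classes of rewards. The *separation* of the model at $\theta^*$ is
$$\kappa=\inf_{\theta:\ \operatorname{dist}(\theta,\theta^*)>0}\frac{h^2(\tilde\pi_\theta,\tilde\pi_{\theta^*})}{\operatorname{dist}(\theta,\theta^*)^2}.$$
Because $h^2$ averages over states, $\kappa$ can be positive even when most states reveal nothing about the reward.

## 4 The Bad News: Maximum Likelihood Is Unstable on Finite Data

Call a model *$c$-strongly log-concave* if $\theta\mapsto\log p_\theta(z)+\frac c2\|\theta\|^2$ is concave for every $z$. For such a model, (1) holds with infinite data. Indeed, the population MLE minimizes the average KL divergence from $\pi^*$ to $\tilde\pi_\theta$, which is a nonnegative, $c$-strongly convex function of $\theta$.

For finite data, Assumption 1 of Hong et al. asks that $\theta^*$ be the unique maximizer of the sample likelihood under the true policy family. With positive policies and a fixed $\theta^*$, this cannot hold almost surely, because the likelihood ratio of any other parameter to $\theta^*$ has mean one. One might hope to drop the assumption and add a sampling term to (1). No term depending only on $c$, $d$ and $n$ will do.

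**Theorem 1.** *For every $n\ge2$ and $c,B>0$, there is a two-state MDP and a $c$-strongly log-concave model on $\Theta=\mathbb R^2$, with quadratic log-likelihoods, that has the following property. If $\theta^*=0$ and $\pi^*=\tilde\pi_0$, so that $\varepsilon_{\rm KL}=0$, then the MLE from $n$ demonstrations satisfies*
$$\mathbb E\|\tilde\theta-\theta^*\|^2\ge B^2/9.$$

In the construction, a rare action has a likelihood shaped like a thin, tall ridge, and one observation of it drags the MLE along the ridge. All proofs are in Appendix B.

Comparing $\tilde\theta$ with the MLE under the true family does not help. The family $\pi^*(\cdot\mid\cdot\,;\theta)=\tilde\pi_{-\theta}$ is also $c$-strongly log-concave and generates the same data, and its MLE is $-\tilde\theta$.

## 5 The Good News: Two Stability Results

Theorem 1 forces us to change the estimator. Once we do, we can also ask much less of the model. Recall that a function is *quasi-concave* if its superlevel sets are convex.

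**Assumption 1 ($k$ peaks).** *We can write $p_\theta(z)=\max_{j\le k}\varphi_j(z;\theta)$, where each $\varphi_j$ is positive, measurable in $z$, and continuous and quasi-concave in $\theta$.*

Every log-concave model has one peak. So does a log-concave model mixed with random lapses, and so does Student-$t$ noise around an action that is linear in $\theta$. With $k\ge2$, an action may lose favor and then regain it as the reward changes.

**Theorem 2.** *Under Assumption 1, for every $n\ge d$ there is an estimator $\hat\theta\in\Theta$, depending only on the model and the data, such that for all $w^*$ and $\pi^*$,*
$$\mathbb E\,h^2(\pi^*,\tilde\pi_{\hat\theta})\le125\inf_{\theta\in\Theta}h^2(\pi^*,\tilde\pi_\theta)+960\,\frac{d\log(ekn/d)}n.\tag{2}$$
*Consequently, for every pseudometric with $\kappa>0$,*
$$\mathbb E\operatorname{dist}(\hat\theta,\theta^*)^2\le\frac1\kappa\left(252\,\varepsilon_{\rm H}+1920\,\frac{d\log(ekn/d)}n\right).\tag{3}$$

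**Intuition.** We turn each demonstration into a random constraint on $\theta$, namely that its likelihood exceed a random threshold. Each constraint is a union of $k$ convex sets. By Helly's theorem, a canonical feasible point is determined by only $d$ of these sets, which limits how much it can overfit.

The difficulty is that the thresholds must be on the scale of the unknown $p^*(z)$. We estimate that scale from half of the data, by a robust fit that includes $z$ itself as an extra observation. That fit only needs to be accurate on its own sample.

### 5.1 Recovering the exact constant

A $c$-strongly log-concave model satisfies
$$\sqrt{p_\theta p_{\theta'}}\le p_{(\theta+\theta')/2}\,e^{-c\|\theta-\theta'\|^2/8}.$$
Integrating shows that (3) applies with $k=1$, $\operatorname{dist}(\theta,\theta')=\min\{\|\theta-\theta'\|,c^{-1/2}\}$ and $\kappa\ge c/9$. A second estimator removes the truncation and the logarithm, and it approaches the constant in (1).

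**Theorem 3.** *Let the model be $c$-strongly log-concave. For all integers $N\ge2$ and $n\ge2N^2d$, there is an estimator such that for all $w^*$, $\pi^*$ and $\theta^*$,*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le\frac2c\Big(\frac N{N-1}\Big)^2\Big(\varepsilon_{\rm KL}+\frac{24N^2d}n\Big).$$

For $n\ge8d$, the choice $N=2$ gives $O((\varepsilon_{\rm KL}+d/n)/c)$. The choice $N=\lfloor(n/d)^{1/3}\rfloor$ gives (1) in the limit $n/d\to\infty$, at a rate that is uniform over models. The theorem needs no smoothness, no bound on $\Theta$, and no smallness of $\varepsilon_{\rm KL}$.

### 5.2 Instantiating the bound for biased planners

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, dynamics $P$, discount $\gamma<1$ and rewards linear in $\theta$. Let $Q_\theta$ be its optimal, unregularized action-value function. The Boltzmann-rational model with lapse rate $\zeta\in[0,1)$ is
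$$\tilde\pi(a\mid s;\theta)=(1-\zeta)\frac{e^{Q_\theta(s,a)}}{\sum_{a'}e^{Q_\theta(s,a')}}+\frac\zeta{|\mathcal A|}.\tag{4}$$
On an unbounded $\Theta$ this model is never strongly log-concave, since all action probabilities would then vanish at infinity. Theorem 2 still applies.

Let $k$ be the size of a set of deterministic policies that contains, for each $\theta\in\Theta$, a policy optimal in every state. We can always take $k\le|\mathcal A|^{|\mathcal S|}$.

**Corollary 4.** *Model (4) has $k$ peaks. Suppose the human follows (4) at $\theta^*$, but plans with internal dynamics $P^*$ and discount $\gamma^*<1$. Let $R_{\max}$ bound the absolute true reward, and let $\Delta_P=\max_{s,a}\|P^*(\cdot\mid s,a)-P(\cdot\mid s,a)\|_1$. If $n\ge d$ and $\kappa>0$, then*
$$\mathbb E\operatorname{dist}(\hat\theta,\theta^*)^2\le\frac{63}\kappa\left(\frac{R_{\max}(\Delta_P+|\gamma^*-\gamma|)}{(1-\gamma)(1-\gamma^*)}\right)^2+\frac{1920\,d\log(ekn/d)}{\kappa n}.$$

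## 6 Tightness Analysis

Separation cannot be dispensed with, and neither the sampling terms nor the coefficient $2/c$ can be improved.

**Theorem 5.**

*(a) Fix a model and $w^*$. Suppose some estimators satisfy $\limsup_n\mathbb E\operatorname{dist}(\hat\theta_n,\theta^*)^2\le K\varepsilon_{\rm H}$ for all $\pi^*$ and $\theta^*$. Then $\kappa\ge1/K$ at every $\theta^*$.*

*(b) For all $k\ge1$ and $n\ge d$, there is an MDP, a model with $k$ peaks and a number $\kappa_0>0$ such that $h^2(\tilde\pi_\theta,\tilde\pi_{\theta'})\ge\kappa_0\|\theta-\theta'\|^2$ on $\Theta$ and the following holds. Every estimator has, for some $\theta^*$ and with $\pi^*=\tilde\pi_{\theta^*}$,*
$$\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac{2^{-22}}{\kappa_0}\min\Big\{1,\frac{d\log(ekn/d)}n\Big\}.$$

*(c) For all $c>0$ and $d\ge1$, there is a $c$-strongly log-concave model in which every estimator has worst-case mean squared error at least $(2\varepsilon+d/n)/c$ over pairs $(\pi^*,\theta^*)$ with $\varepsilon_{\rm KL}=\varepsilon$.*

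Part (a) and Theorem 2 together characterize stability. For a model with finitely many peaks and a fixed state distribution, a bound linear in $\varepsilon_{\rm H}$ is achievable exactly when $\inf_{\theta^*}\kappa>0$. Part (b) shows that the logarithm in (2) and (3) is needed even with one peak.

## 7 Discussion

**Summary.** Hong et al. conjectured that stability holds under assumptions weaker than log-concavity, and it does. A bounded number of peaks controls the sampling error, and separation controls the effect of model error. Under their curvature assumption, imposed on the model alone, their constant can be approached from finite data and is optimal. Both conclusions require replacing the MLE.

**Limitations and future work.** We give no efficient algorithm for either estimator, and we have run no experiments. The constants in Theorem 2 are not optimized. Demonstrations are assumed independent. The separation $\kappa$ depends on which states the human visits, and it can be very small. Finally, it remains to find a comparable shape condition that covers soft-optimal policies under stochastic dynamics.

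## Appendix A: Example Where VC Bounds Do Not Apply

Let $d=2$, and let a state be a pair $s=(K,\sigma)$ of a convex polygon and a noise level. The modeled human draws $x\sim\mathcal N(\theta,\sigma^2I)$ and plays $x$. If $x\in K$, then with probability $1/2$ she plays a default action $a_0$ instead.

The likelihood of $a_0$ is log-concave by Prékopa's theorem, and the other likelihoods are multiples of Gaussians. So the model has one peak.

As $s$ varies, the sets $\{\theta:\tilde\pi(a_0\mid s;\theta)>1/4\}$ cut out every subset of any finite set on a circle. To see this, take $K$ slightly larger than the convex hull of the subset, and take $\sigma$ small. The dual VC dimension is therefore infinite, and hence so is the VC-subgraph dimension of $\{p_\theta\}$.

## Appendix B: Proofs

Suprema over $\Theta$ below are suprema of continuous functions, so they can be taken over a countable dense set.

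### B.1 Proof of Theorem 1

Independently of the past, the state is $1$ with probability $1/n$ and $0$ otherwise. In state $0$, the action is drawn from $\mathcal N(\theta,I/c)$. In state $1$, the action space is the disjoint union of the unit circle, with its uniform probability measure, and the plane, with Lebesgue measure.

**Actions on the circle.** Let $u^\perp$ be the rotation of the unit vector $u$ by a right angle. For some $\tau\ge c$, give $u$ the density
$$f_u(\theta)=\tfrac13\exp\Big(cn\big[2B\,u\cdot\theta-\tfrac12(u\cdot\theta)^2\big]-\tfrac\tau2(u^\perp\cdot\theta)^2\Big).$$
The circle then has total mass $F(\theta)=\mathbb E_uf_u(\theta)$.

Put $r=1/(2Bcn)$. If $\|\theta\|\le r$, then $F(\theta)\le e/3$. If $\|\theta\|>r$, rotation invariance gives
$$F(\theta)\le\tfrac13e^{2cnB^2}\,\mathbb E_u e^{-\tau r^2u_1^2/2},$$
which tends to zero as $\tau\to\infty$. Fix $\tau$ so that $F\le e/3<1$ everywhere.

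**Actions in the plane.** As a function of $\theta$, each $f_u$ is a multiple of a Gaussian density with covariance eigenvalues $1/(cn)$ and $1/\tau$. For small $\sigma>0$, obtain $f^\sigma_u$ by subtracting $\sigma^2I$ from this covariance, keeping the mean and the integral fixed. Then $f_u=f_u^\sigma*\phi_\sigma$, where $\phi_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$.

As $\sigma\to0$, we have $f^\sigma_u\to f_u$ uniformly in $u$ and $\theta$. Fix $\sigma\le c^{-1/2}$ so that $F^\sigma=\mathbb E_uf^\sigma_u<1$ everywhere. Give $x\in\mathbb R^2$ the density
$$(1-F^\sigma(x))\,\phi_\sigma(x-\theta).$$
Its integral is $1-F(\theta)$, so the policy is normalized. Every log-likelihood is quadratic in $\theta$, with Hessian at most $-cI$.

**The MLE.** Since $F(0)=1/3$, the event that exactly one sample is in state $1$, and that its action is some $u$ on the circle, has probability
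$$\tfrac13(1-1/n)^{n-1}\ge\tfrac1{3e}>\tfrac19.$$
On this event the log-likelihood separates in the coordinates $u\cdot\theta$ and $u^\perp\cdot\theta$, and
$$u\cdot\tilde\theta=\frac{2Bn+\sum_{t:s_t=0}u\cdot a_t}{2n-1}.$$
The conditional mean of this quantity exceeds $B$. Jensen's inequality completes the proof. ∎

### B.2 Proof of Theorem 2

For a nonempty closed convex set $K$, let $x(K)$ be its unique point of least norm. We begin with a standard consequence of Helly's theorem.

**Lemma 6.** *Let $K_1,\dots,K_m\subseteq\mathbb R^d$ be closed convex sets with a common point, where $m\ge d$. Then $x(\bigcap_tK_t)=x(\bigcap_{t\in I}K_t)$ for some $I$ with $|I|=d$.*

*Proof.* Let $x=x(\bigcap_tK_t)$ and $O=\{y:\|y\|<\|x\|\}$. The convex sets $O,K_1,\dots,K_m$ have no common point. By Helly's theorem, some $d+1$ of them have no common point. One of these is $O$, because every $K_t$ contains $x$. The other $d$ give $I$. ∎

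The next lemma takes the place of a uniform law of large numbers.

**Lemma 7.** *Let $g(z,\theta)=\max_{j\le k}g_j(z,\theta)$, where the $g_j$ are measurable in $z$, continuous and quasi-concave in $\theta$, and take values in a common interval of length $2$. Let $m\ge d$ and $\lambda>0$. There is a randomized rule $\bar\theta(z_1,\dots,z_m)\in\Theta$, depending only on the $g_j$ and $\lambda$, such that for i.i.d. data from any distribution,*
$$\mathbb E\sup_\theta\frac1m\sum_{t=1}^mg(z_t,\theta)\le\mathbb E\,M_\lambda(\bar\theta)+\frac{2d+\lambda^{-1}d\log(ekm/d)}m,$$
*where $M_\lambda(\theta)=\lambda^{-1}\log\mathbb E_ze^{\lambda g(z,\theta)}$.*

*Proof.* After a shift, the interval is $[-2,0]$. Draw independent uniform variables $U_1,\dots,U_m$ on $(0,1)$, and set
$$K_{t,j}=\{\theta\in\Theta:e^{\lambda g_j(z_t,\theta)}\ge U_t\},\qquad K_t=\bigcup_{j\le k}K_{t,j}.$$
Each $K_{t,j}$ is closed and convex. A fixed $\theta$ lies in $K_t$ with probability $q(\theta)=e^{\lambda M_\lambda(\theta)}$.

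Let $A$ be the event that $\bigcap_tK_t\neq\emptyset$. On $A$, take the lexicographically first $(j_1,\dots,j_m)$ for which $\bigcap_tK_{t,j_t}$ is nonempty, and let $X$ be the least-norm point of that intersection. Since $A$ occurs whenever a fixed $\theta$ meets all the constraints,
$$Z:=\mathbb P(A\mid z_1,\dots,z_m)\ge\sup_\theta\exp\Big(\lambda\sum_tg(z_t,\theta)\Big)>0.\tag{5}$$
Draw $\bar\theta$ from the conditional law of $X$ given $z_1,\dots,z_m$ and $A$. This does not require the distribution of the data.

For $|I|=d$ and $\mathbf j\in\{1,\dots,k\}^I$, let $X_{I,\mathbf j}=x(\bigcap_{t\in I}K_{t,j_t})$ when this set is nonempty. By Lemma 6,
$$\mathbf 1_A\,q(X)^{-(m-d)}\le\sum_{I,\mathbf j}\mathbf 1\{X_{I,\mathbf j}\in K_t\text{ for all }t\notin I\}\;q(X_{I,\mathbf j})^{-(m-d)},$$
where terms with an empty intersection are zero.

The point $X_{I,\mathbf j}$ is determined by $(z_t,U_t)_{t\in I}$, which is independent of the other $m-d$ constraints. So each term has expectation at most one, and
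$$\mathbb E\big[Z\,q(\bar\theta)^{-(m-d)}\big]=\mathbb E\big[\mathbf 1_A\,q(X)^{-(m-d)}\big]\le k^d\binom md\le(ekm/d)^d.$$
Jensen's inequality and (5) give
$$\lambda\,\mathbb E\sup_\theta\sum_tg(z_t,\theta)\le\lambda(m-d)\,\mathbb EM_\lambda(\bar\theta)+d\log(ekm/d).$$
The lemma follows because $M_\lambda\ge-2$. ∎

We apply Lemma 7 to the test function of $\rho$-estimation,
$$\psi(x,y)=\frac{\sqrt x-\sqrt y}{\sqrt x+\sqrt y}=\tanh\Big(\frac14\log\frac xy\Big).$$
It takes values in $[-1,1]$ and is increasing in $x$. Write
$$u_\theta(z)=\psi(p_\theta(z),p^*(z)),\qquad h_\theta^2=h^2(\pi^*,\tilde\pi_\theta),\qquad\chi(u)=u+u^2/2.$$
Note that $p^*(z)>0$ almost surely.

**Lemma 8.** *(i) If $x,y,p>0$, $u=\psi(x,p)$ and $v=\psi(y,p)$, then $|\psi(x,y)-(u-v)|\le|uv|$.*

*(ii) For every $\theta$,*
$$\mathbb E_z\chi(u_\theta)\le-\tfrac12h_\theta^2,\qquad\mathbb E_zu_\theta^2\le2h_\theta^2,\qquad-\mathbb E_zu_\theta\le\tfrac32h_\theta^2.$$

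*Proof.* (i) The subtraction formula for $\tanh$ gives $\psi(x,y)(1-uv)=u-v$, and $|\psi|\le1$.

(ii) Let $r=\sqrt{p_\theta/p^*}$. Then $\mathbb E_z(r-1)=-h_\theta^2$ and $\mathbb E_z(r-1)^2\le2h_\theta^2$. All three claims follow from
$$u_\theta=\frac{r-1}2-\frac{(r-1)^2}{2(r+1)},\qquad u_\theta^2\le\frac{(r-1)^2}{r+1}\le(r-1)^2.\qquad∎$$

We now prove the theorem. Put $\Lambda=d\log(ekn/d)$, so that $\Lambda\ge d$. If $n<2d$, then (2) is trivial because $h^2\le1$. Assume $n\ge2d$, set $m=\lfloor n/2\rfloor+1$, and fix any $\theta^\circ\in\Theta$.

**Step 1: no parameter beats the truth by much.** For an i.i.d. sample of size $m$, let
$$G=\sup_\theta\sum_{t=1}^m\chi(u_\theta(z_t)).$$
The function $\chi$ is increasing on $[-1,1]$, with range $[-1/2,3/2]$. So Lemma 7 applies to $g_j=\chi(\psi(\varphi_j,p^*))$.

Take $\lambda=1/9$. Using $e^x\le1+x+x^2$ for $x\le1$, the bound $|\chi(u)|\le\frac32|u|$, and Lemma 8(ii), we get
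$$M_\lambda(\theta)\le-\tfrac12h_\theta^2+\tfrac19\cdot\tfrac94\cdot2h_\theta^2=0.$$
Hence
$$\mathbb EG\le2d+9\Lambda\le11\Lambda.\tag{6}$$
This step uses $p^*$ only in the analysis.

**Step 2: estimating the scale of $p^*$.** For a sample of size $m$, define
$$T(\theta',\theta)=\sum_{t=1}^m\psi(p_{\theta'}(z_t),p_\theta(z_t)),\qquad\Upsilon(\theta)=\sup_{\theta'}T(\theta',\theta).$$
The function $\Upsilon$ is continuous, because $\psi(x,y)$ is Lipschitz in $\log y$ uniformly in $x$. Let $\check\theta(z_1,\dots,z_m)$ be the first element of a fixed dense sequence in $\Theta$ at which $\Upsilon<\inf\Upsilon+1$. It is a symmetric function of the sample.

Write $b_t=u_{\theta^\circ}(z_t)$ and $\check u_t=u_{\check\theta}(z_t)$. By Lemma 8(i) and $|ub|\le(u^2+b^2)/2$,
$$\Upsilon(\theta^\circ)\le G+\sum_t(-b_t+b_t^2/2).$$
Next use Lemma 8(i) with $|b\check u|\le b^2+\check u^2/4$ and $\sum_t\chi(\check u_t)\le G$. This gives
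$$\Upsilon(\check\theta)\ge T(\theta^\circ,\check\theta)\ge\sum_t(b_t-b_t^2)+\frac14\sum_t\check u_t^2-G.$$
Since $\Upsilon(\check\theta)\le\Upsilon(\theta^\circ)+1$, we obtain
$$\frac14\sum_t\check u_t^2\le2G+1+\sum_t\Big(-2b_t+\frac32b_t^2\Big).$$
Taking expectations, and using (6), Lemma 8(ii) and $m\ge n/2$,
$$\mathbb E\,\frac1m\sum_t\check u_t^2\le24h_{\theta^\circ}^2+\frac{184\Lambda}n.$$

From the first $m-1$ demonstrations, the learner forms the positive function
$$y(z)=p_{\check\theta(z_1,\dots,z_{m-1},z)}(z).$$
It need not be a density. Let $v(z)=\psi(y(z),p^*(z))$. For an independent draw $z$, the sample $(z_1,\dots,z_{m-1},z)$ is i.i.d., and $v(z)$ equals $\check u_m$ for that sample. By the symmetry of $\check\theta$,
$$\mathbb E\,\mathbb E_zv^2\le24h_{\theta^\circ}^2+\frac{184\Lambda}n.\tag{7}$$

**Step 3: choosing the reward.** Condition on the first $m-1$ demonstrations. Let $\hat\theta$ be the rule of Lemma 7, applied to the remaining $\lceil n/2\rceil$ demonstrations with
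$$g_j(z,\theta)=\psi(\varphi_j(z;\theta),y(z)),\qquad\lambda=1/8.$$
Then $g=\psi(p_\theta,y)$, and $\hat\theta$ depends only on the model and the data.

Lemma 8(i) gives $g\le u_\theta-v+u_\theta^2/4+v^2$ and $|g|\le|u_\theta|+2|v|$. Hence $g+g^2/8\le\chi(u_\theta)-v+2v^2$. So for every $\theta$,
$$M_\lambda(\theta)\le\mathbb E_z[g+g^2/8]\le-\tfrac12h_\theta^2-\mathbb E_zv+2\,\mathbb E_zv^2.$$
Lemma 8(i) also gives $g\ge u_\theta-v-(u_\theta^2+v^2)/2$. By Lemma 8(ii),
$$\mathbb E_zg(z,\theta^\circ)\ge-\tfrac52h_{\theta^\circ}^2-\mathbb E_zv-\tfrac12\mathbb E_zv^2.$$

The left side of Lemma 7 is at least $\mathbb E_zg(z,\theta^\circ)$, and its remainder term is at most $20\Lambda/n$. When we combine the last two displays, the terms $\mathbb E_zv$ cancel. Averaging over the first $m-1$ demonstrations gives
$$\mathbb Eh^2_{\hat\theta}\le5h^2_{\theta^\circ}+5\,\mathbb E\,\mathbb E_zv^2+\frac{40\Lambda}n.$$
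Substituting (7) and taking the infimum over $\theta^\circ$ proves (2).

Finally,
$$\kappa\operatorname{dist}(\hat\theta,\theta^*)^2\le h^2(\tilde\pi_{\hat\theta},\tilde\pi_{\theta^*})\le2h_{\hat\theta}^2+2\varepsilon_{\rm H},$$
which gives (3). ∎

### B.3 Proof of Theorem 3

We may assume $\varepsilon_{\rm KL}<\infty$. Form $m=2dN^2$ disjoint blocks of $b=\lfloor n/m\rfloor$ demonstrations each. Let $\ell_j(\theta)$ be the sum of $\log p_\theta(z_t)$ over block $j$. Define
$$R(\theta)=\sup_{\theta'\in\Theta}\ \min_{|J|=2d}\ \sum_{j\notin J}\big(\ell_j(\theta')-\ell_j(\theta)\big)_+,\qquad\alpha=\frac{mbc}2\Big(1-\frac1N\Big)^2.$$
Thus $R(\theta)$ measures how badly $\theta$ can be beaten when the challenger must give up its $2d$ best blocks. It is finite, because strongly concave functions are bounded above, and it is continuous in $\theta$.

Let $\hat\theta$ be the least-norm point of the closed convex set
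$$C=\{x\in\Theta:\ \alpha\|x-\theta\|^2\le R(\theta)\text{ for all }\theta\in\Theta\}.$$

**Step 1: $C$ is nonempty for every dataset.** Take $\theta_1,\dots,\theta_N\in\Theta$ with mean $\bar\theta$, and put $V=\frac1N\sum_i\|\theta_i-\bar\theta\|^2$. By strong concavity, every block satisfies
$$\frac1N\sum_i\big(\ell_j(\bar\theta)-\ell_j(\theta_i)\big)\ge\frac{bc}2V.$$
Use $\bar\theta$ as the challenger in each $R(\theta_i)$. Across all $i$, at most $2dN=m/N$ blocks are discarded. Summing over the other blocks gives
$$\frac1N\sum_iR(\theta_i)\ge m\Big(1-\frac1N\Big)\frac{bc}2V.$$
Now draw the $\theta_i$ independently from a finitely supported distribution $\nu$ on $\Theta$ with mean $\mu_\nu$. Then $\mathbb EV=(1-1/N)\,\mathbb E_\nu\|\theta-\mu_\nu\|^2$, so
$$\mathbb E_\nu R(\theta)\ge\alpha\,\mathbb E_\nu\|\theta-\mu_\nu\|^2.\tag{8}$$

We finish as in the classical proof of Kirszbraun's extension theorem. For a finite nonempty set $F\subseteq\Theta$, let $x$ minimize
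$$\Phi(x)=\max_{\theta\in F}\{\alpha\|x-\theta\|^2-R(\theta)\}$$
over $\mathbb R^d$. Zero lies in the convex hull of the gradients of the active terms. So $x=\mu_\nu$ for some $\nu$ supported on the active points, and in particular $x\in\Theta$. By (8),
$$\Phi(x)=\mathbb E_\nu\big[\alpha\|\mu_\nu-\theta\|^2-R(\theta)\big]\le0.$$
Thus any finitely many of the compact sets that define $C$ have a common point. Hence $C\ne\emptyset$.

**Step 2: $R(\theta^*)$ is small.** Let $\xi_j(\theta)$ be the sum of $\log(p_\theta(z_t)/p^*(z_t))$ over block $j$. For fixed $\theta$ we have $\mathbb Ee^{\xi_j(\theta)}\le1$.

Let $Y_i$ be the supremum over $\theta$ of the $i$-th largest of $\xi_1(\theta),\dots,\xi_m(\theta)$. Since $\ell_j(\theta')-\ell_j(\theta^*)=\xi_j(\theta')-\xi_j(\theta^*)$,
$$R(\theta^*)\le\sum_{i=2d+1}^m(Y_i)_++\sum_{j=1}^m\big(-\xi_j(\theta^*)\big)_+.\tag{9}$$
For the second sum, the inequality $x_+\le e^{x-1}$ gives
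$$\mathbb E\big(-\xi_j(\theta^*)\big)_+=b\,\varepsilon_{\rm KL}+\mathbb E\big(\xi_j(\theta^*)\big)_+\le b\,\varepsilon_{\rm KL}+1/e.$$

For the first sum, fix $\tau>0$. The closed convex sets $K_j=\{\theta\in\Theta:\xi_j(\theta)\ge\tau\}$ are independent. By Markov's inequality, each contains a given point with probability at most $e^{-\tau}$.

If $Y_i>\tau$, then some $i$ of these sets have a common point. By Lemma 6, the least-norm point of the intersection of some $d$ of them lies in the other $i-d$. A union bound gives
$$\mathbb P(Y_i>\tau)\le\binom mi\binom id e^{-\tau(i-d)}\le(2em/i)^i\,e^{-\tau(i-d)}.$$
For $i\ge2d+1$ we have $i-d\ge(i+1)/2$. Integrating the smaller of this bound and $1$ gives
$$\mathbb E(Y_i)_+\le\frac{1+i\log(2em/i)}{i-d}\le2\log\frac{2em}i.$$
Since $m^m/m!\le e^m$, the first sum in (9) has expectation at most $2m(2+\log2)<5.4m$. Therefore $\mathbb ER(\theta^*)\le m(b\,\varepsilon_{\rm KL}+6)$.

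**Conclusion.** Because $\hat\theta\in C$, we have $\alpha\|\hat\theta-\theta^*\|^2\le R(\theta^*)$. Take expectations, divide by $\alpha$, and use $6/b\le12m/n=24N^2d/n$. ∎

### B.4 Proof of Corollary 4

For each of the $k$ deterministic policies $\sigma$, the action-value function $Q^\sigma_\theta$ is linear in $\theta$, and $Q_\theta=\max_\sigma Q^\sigma_\theta$ on $\Theta$. Hence $W_\theta(s)=\log\sum_{a'}e^{Q_\theta(s,a')}$ is convex in $\theta$. Model (4) is the maximum over $\sigma$ of
$$(1-\zeta)\exp\big(Q^\sigma_\theta(s,a)-W_\theta(s)\big)+\zeta/|\mathcal A|.$$
Each of these is an increasing function of a concave function, so Assumption 1 holds.

The rest is a standard perturbation argument. Let $Q^{\rm hum}$ be the human's action-value function, and put $D=\|Q^{\rm hum}-Q_{\theta^*}\|_\infty$. Subtracting the two Bellman equations gives
$$D\le\gamma^*D+\big(\Delta_P+|\gamma^*-\gamma|\big)\frac{R_{\max}}{1-\gamma}.$$

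In each state, the KL divergence between the two softmax distributions equals $\log\mathbb Ee^{X}-\mathbb EX$. Here $X=Q_{\theta^*}(s,a)-Q^{\rm hum}(s,a)\in[-D,D]$, with $a$ drawn from the human's softmax. By Hoeffding's lemma, this divergence is at most $D^2/2$. Mixing both distributions with the same lapses cannot increase it. So $\varepsilon_{\rm H}\le D^2/4$, and (3) gives the claim. ∎

### B.5 Proof of Theorem 5

**(a)** Fix $\theta$ and $\theta^*$, and let the human follow $\tilde\pi_\theta$. The law of the data is the same whether the true parameter is $\theta$ or $\theta^*$. Applying the hypothesis to each case gives
$$\mathbb E\operatorname{dist}(\hat\theta_n,\theta)^2\to0,\qquad\limsup_n\mathbb E\operatorname{dist}(\hat\theta_n,\theta^*)^2\le Kh^2(\tilde\pi_\theta,\tilde\pi_{\theta^*}).$$
The triangle and Minkowski inequalities yield $\operatorname{dist}(\theta,\theta^*)^2\le Kh^2(\tilde\pi_\theta,\tilde\pi_{\theta^*})$.

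**(b)** Set
$$\ell=\log(ekn/d),\qquad L=256\Big\lceil\frac n{d\ell}\Big\rceil,\qquad M=kL,\qquad\eta=\frac kM=\frac1L.$$
There are $d$ states, drawn uniformly and independently of the past. The actions are the $k$-element subsets of $\{1,\dots,M\}$, and the reference measure is the uniform distribution on them.

For $t\in[1,M]$ let $v_j(t)=(1-|t-j|)_+$, so that $\sum_jv_j(t)=1$ and $\sum_jjv_j(t)=t$. On $\Theta=[1,M]^d$, define
$$\tilde\pi(a\mid s;\theta)=\frac{1+\sum_{j\in a}v_j(\theta_s)}{1+\eta}.$$

*Peaks.* Split $a$ into maximal runs of consecutive integers. There are at most $k$ runs. Each contributes a unimodal function of $\theta_s$, and no two of these functions are positive at the same point. Their sum therefore equals their maximum, and Assumption 1 holds.

*Separation.* The vector $w=v(t)-v(t')$ sums to zero and has at most four nonzero entries. Hence $|t-t'|\le2M\|w\|$. For a uniform action $a$,
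$$\mathbb E_a\Big(\sum_{j\in a}w_j\Big)^2=\eta\Big(1-\frac{k-1}{M-1}\Big)\|w\|^2\ge\eta(1-\eta)\|w\|^2.$$
The densities are at most $2$, and $(\sqrt x-\sqrt y)^2\ge(x-y)^2/8$ on $[0,2]$. Also $(1-\eta)/(1+\eta)^2\ge1/2$. Averaging over states gives the required separation with
$$\kappa_0=\frac\eta{128\,dM^2}.$$

*Indistinguishability.* We use the standard second-moment method for mixtures. Let $A_-$ and $A_+$ be the first and last quarters of $\{1,\dots,M\}$. Draw the coordinates of $\theta^*$ independently and uniformly from $A_-\cup A_+$.

Fix a state $s$ and condition on the other coordinates. Let $P_j$ be the law of one demonstration when $\theta_s^*=j$. Let $P_0$ be its law when the action in state $s$ is uniform instead. Then
$$\mathbb E_{P_0}\Big[\frac{dP_i}{dP_0}\frac{dP_j}{dP_0}\Big]=1+\frac{\operatorname{Cov}_a(\mathbf 1\{i\in a\},\mathbf 1\{j\in a\})}{d(1+\eta)^2}.$$
This lies in $[0,1]$ when $i\ne j$, and it is at most $1+\eta/d$ when $i=j$. So the uniform mixtures $\bar P_\pm$ of $P_j^{\otimes n}$ over $j\in A_\pm$ have chi-squared divergence at most $4e^{n\eta/d}/M$ from $P_0^{\otimes n}$.

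Since $\ell\le2\sqrt{kn/d}$, we have $M\ge128\sqrt{kn/d}\ge e^{\ell/2}$. Together with $n\eta/d\le\ell/256$, this gives $e^{n\eta/d}\le\sqrt M$. As $M\ge256$, both divergences are at most $1/4$. Each mixture is therefore within total variation distance $1/4$ of $P_0^{\otimes n}$, and the two are within $1/2$ of each other.

It follows that any test between $A_-$ and $A_+$ errs with probability at least $1/4$. The test that picks the set nearer to $\hat\theta_s$ errs only if $|\hat\theta_s-\theta_s^*|\ge M/4$. Hence the Bayes risk is at least $dM^2/64=2^{-13}\eta/\kappa_0$. The claim follows from $\eta\ge2^{-9}\min\{1,d\ell/n\}$.

**(c)** Take one state, $\Theta=\mathbb R^d$ and $\tilde\pi_\theta=\mathcal N(\theta,I/c)$. Let $\pi^*=\mathcal N(\mu,I/c)$ and $\theta^*=\mu\pm v$, where $\|v\|^2=2\varepsilon/c$. Both signs give $\varepsilon_{\rm KL}=\varepsilon$ and the same law for the data. The average of the two risks is
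$$\mathbb E\|\hat\theta-\mu\|^2+2\varepsilon/c.$$
Under the prior $\mu\sim\mathcal N(0,\tau I)$, the first term averages at least $d/(cn+1/\tau)$, the trace of the posterior covariance. Letting $\tau\to\infty$ completes the proof. ∎
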